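# Structurally Fixed Modes: On the Complexity of Listing All Essential Information Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information pattern is *essential* if it leaves a structural system without structurally fixed modes, and loses this property when any link is removed. Carvalho, Pequito, Aguiar, Kar and Pappas posed the problem of determining these patterns, stated that it is NP-hard, and gave polynomial-time rules for deriving new patterns from known ones. We determine how far both results can be taken.

When every output may be linked to every input, enlarging a list of essential patterns, or certifying that it is complete, is polynomially equivalent to hypergraph dualization. It is therefore solvable in quasi-polynomial time and, under the Exponential Time Hypothesis, neither solvable in polynomial time nor NP-hard. The main step is an unconditional lower bound on the number $N$ of essential patterns. For a system with $n$ states, $p$ inputs and $m$ outputs whose full pattern is feasible, the number of minimal sets of links whose failure destroys feasibility is at most $(n+1)\min(m,p)^2N^2$.

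When the input and output matrices are identities, we solve the problem in polynomial time. If only prescribed links may be used, then even for such systems certifying completeness is coNP-complete, and the counting bound fails exponentially.

## I. Introduction

The designer of a decentralized controller must decide which measurements are sent to which actuators. The basic requirement on this *information pattern* is that it leave no fixed modes [2]. When only the zero/non-zero structure of the plant is known, the requirement becomes the absence of structurally fixed modes (SFMs), which has a graph-theoretic test [3]. Patterns that pass the test are *feasible*. The study of minimal feasible patterns goes back at least to Sezer [4].

Carvalho et al. [1] asked for the inclusion-minimal feasible patterns, called *essential*, since these describe all feasible ones. They stated that determining an essential pattern is NP-hard, and proposed two efficient rules that replace one link of a known pattern by two. This raises the following question.

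> **Q** Can such rules be improved into an efficient procedure that finds a missing essential pattern whenever there is one? If not, is NP-hardness the obstacle?

Later work concentrated on optimization. Moothedath, Chaporkar and Belur [5] found a gap in the reduction of [1], and computed sparsest patterns efficiently for structurally cyclic systems with identity input and output matrices. They also proved, using set cover, that minimum cost feedback selection is NP-hard [6]. These results do not answer **Q**. In fact, a single essential pattern is easily found by deleting links while feasibility persists. So [1, Theorem 5], read as a statement about finding one pattern, would imply P = NP.

The natural point of comparison is *hypergraph dualization*. It is solvable in quasi-polynomial time [7], and Kobayashi, Kurita and Wasa [8] recently proved that it needs superpolynomial time under the Exponential Time Hypothesis (ETH). The joint generation method [9], [10] reduces a monotone listing problem to dualization, provided that its minimal obstructions are not much more numerous than its minimal solutions. Inequalities of this kind are known for polymatroid conditions [11]. Feasibility, however, includes a conjunction of directed path conditions. Khachiyan et al. [12] showed that listing the minimal arc sets satisfying such a conjunction is NP-hard in general. We show that the freedom to link any output to any input, which is part of the model in [1], changes the answer.

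We make three contributions.

1. We prove a lower bound on the number of essential patterns in terms of the number of minimal sets of fatal link failures.
2. We deduce that the problem in **Q** is polynomially equivalent to dualization. Under ETH, both parts of **Q** thus have a negative answer.
3. For identity input and output matrices, we show that the problem is polynomial when all links are available, and NP-hard when links may be forbidden.

Section II states the problems and Section III collects the results we use. Section IV contains the main results, Section V gives examples, and Section VI concludes.

## II. Problem statement

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $n\ge1$ states, $p$ inputs and $m$ outputs. Its structure is given by binary matrices $(\bar A,\bar B,\bar C)$. Let $\mathcal X,\mathcal U,\mathcal Y$ be the sets of states, inputs and outputs.

A *link* is an element of $E=\mathcal Y\times\mathcal U$. We identify an information pattern $\bar K$ with its set of links $F\subseteq E$. A *fixed mode* is a number that is an eigenvalue of $A+BKC$ for every gain $K$ supported on $F$. As in [1], $F$ is *feasible* if some realization of $(\bar A,\bar B,\bar C)$ has no fixed modes, and *essential* if it is feasible and no proper subset is. Feasibility always has this meaning here; we make no claim about exact pole placement by a constant gain.

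We assume that $E$ is feasible, since otherwise there is nothing to list. We write $N$ for the number of essential patterns.

**$\mathcal P_1$** Given $(\bar A,\bar B,\bar C)$, list all essential patterns. ⋄

Since $N$ can be exponential, the running time for $\mathcal P_1$ is measured in terms of $L=n+m+p+N$. The procedure requested in **Q** is an algorithm for the next problem.

**$\mathcal P_2$** Given $(\bar A,\bar B,\bar C)$ and a list $\mathcal L$ of essential patterns, find an essential pattern outside $\mathcal L$, or report that there is none. ⋄

Here we put $L=n+m+p+|\mathcal L|$. Solving $\mathcal P_2$ a total of $N+1$ times solves $\mathcal P_1$.

## III. Preliminaries and terminology

The *open-loop digraph* has vertex set $\mathcal X\cup\mathcal U\cup\mathcal Y$. It has an edge $x_j\to x_i$, $u_j\to x_i$ or $x_j\to y_i$ for each non-zero $(i,j)$ entry of $\bar A$, $\bar B$ or $\bar C$, respectively. Adding the links of $F$ gives the *closed-loop digraph*. The subgraph on $\mathcal X$ is denoted by $\mathcal D(\bar A)$. The system is *structurally cyclic* if disjoint cycles span $\mathcal D(\bar A)$.

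**Theorem 1 ([3]).** A pattern is feasible if and only if, in its closed-loop digraph,

(a) every state belongs to a strongly connected component (SCC) containing a link, and

(b) some family of vertex-disjoint cycles covers all states. ⋄

We refer to (b) as *condition $0$*, and to (a) for the state $x_i$ as *condition $i$*. Each condition can be tested in polynomial time and is preserved when links are added. To *prune* a feasible pattern is to scan its links once, deleting each link whose removal preserves feasibility. The result is essential.

A *cut* is a set $R\subseteq E$ such that $E\setminus R$ is infeasible. Every feasible pattern meets every cut. We write $\tau$ for the number of inclusion-minimal cuts.

**Theorem 2 ([14]).** Let $A$ be $n\times n$, and let $(B_k,C_k)$ be finitely many control channels. A number $\lambda\in\mathbb C$ is an eigenvalue of $A+\sum_kB_kK_kC_k$ for all real gains $K_k$ if and only if the channels can be split into two, possibly empty, groups with
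$$\operatorname{rank}\begin{bmatrix}A-\lambda\mathbb I_n&B'\\ C''&0\end{bmatrix}<n.$$
Here $B'$ collects the $B_k$ of the first group, and $C''$ collects the $C_k$ of the second. ⋄

A *transversal* of a set family $\mathcal H$ is a set that meets all its members. Let $\operatorname{Tr}(\mathcal H)$ be the family of minimal transversals.

**Dualization problem.** Given two families $\mathcal H,\mathcal G$, each an antichain under inclusion, decide whether $\mathcal G=\operatorname{Tr}(\mathcal H)$. ⋄

**Theorem 3.** The following hold for instances of size $L$.

(i) Dualization is solvable in time $L^{O(\log L/\log\log L)}$ [7].

(ii) Under ETH, it is not solvable in time $L^{o(\sqrt{\log L/\log\log L})}$ [8].

(iii) Suppose that $\mathcal G$ consists of transversals of $\mathcal H$ and $\mathcal G\ne\operatorname{Tr}(\mathcal H)$. Then a transversal containing no member of $\mathcal G$ can be found in polynomial time with a dualization oracle [9]. ⋄

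ETH asserts that, for some $c>0$, 3-SAT on $r$ variables cannot be solved in time $O(2^{cr})$. We also use the following case of Nutov's theorem on edge-covers of intersecting families.

**Lemma 1 ([13]).** Consider a digraph with fixed edges, optional edges, and two vertices $s,t$. The minimal sets of optional edges that create an $s$–$t$ path together with the fixed edges can be listed with polynomial delay. ⋄

Finally, a set function $g$ is *submodular* if $g(S\cap S')+g(S\cup S')\le g(S)+g(S')$ for all $S,S'$. A *lattice* is a family of sets closed under union and intersection.

## IV. Main results

Lemma 2 puts all the conditions of Theorem 1 in one form. Lemmas 3 and 4 show how to recover a minimal cut from two essential patterns, which gives the counting bound of Theorem 4. Theorem 5 then determines the complexity of $\mathcal P_2$. Theorems 6 and 7 treat identity input and output matrices.

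For $S\subseteq\mathcal Y\cup\mathcal U$ and an output $w$, define
$$\delta(S)=(S\cap\mathcal Y)\times(\mathcal U\setminus S),\qquad \rho(w)=\{w\}\times\mathcal U .$$
These are the links that leave $S$ and the links that start at $w$. Note that
$$\delta(S\cap S')\cup\delta(S\cup S')\subseteq\delta(S)\cup\delta(S').\tag{1}$$

**Lemma 2.** There are integer-valued submodular functions $g_0,\dots,g_n$ on the subsets of $\mathcal Y\cup\mathcal U$ such that:

(i) $g_i(S\setminus\{y\})\le g_i(S)+1$ for every output $y$;

(ii) $F$ satisfies condition $i$ if and only if $F$ meets $\delta(S)$ whenever $g_i(S)<0$. ⋄

*Proof.* We start with condition $0$. Fix a realization whose non-zero entries are algebraically independent over $\mathbb Q$. We have
$$\det\begin{bmatrix}A&B&0\\0&-\mathbb I_p&K\\C&0&-\mathbb I_m\end{bmatrix}=\pm\det(A+BKC).$$
The terms on the left correspond to the cycle families in Theorem 1(b), and different families give different monomials. So condition $0$ fails exactly when $0$ is a fixed mode of this realization.

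Put
$$g_0(S)=\operatorname{rank}\begin{bmatrix}A&B_{S\cap\mathcal U}\\C_{\mathcal Y\setminus S}&0\end{bmatrix}-n,\tag{2}$$
where the subscripts select columns of $B$ and rows of $C$. The pattern $F$ misses $\delta(S)$ exactly when each of its links has its input in $S$ or its output outside $S$. Hence Theorem 2, with one scalar channel per link, gives (ii). Adding a row raises the rank by at most one, which gives (i).

The number $g_0(S)+n+|S\cap\mathcal Y|$ is the rank of the columns indexed by $\mathcal X\cup S$ in
$$\begin{bmatrix}A&B&0\\C&0&\mathbb I_m\end{bmatrix}.$$
Column rank is submodular, and therefore so is $g_0$.

Now let $i\ge1$. In the open-loop digraph, let $U_i$ be the set of inputs that reach $x_i$, and let $\Gamma_i(S)$ be the set of outputs reachable from $\{x_i\}\cup(S\cap\mathcal U)$. Put
$$g_i(S)=|S\cap U_i|+|\Gamma_i(S)\setminus S|-1.\tag{3}$$
Property (i) is immediate. An output $y$ reachable from $x_i$ contributes $\mathbf 1[y\notin S]$ to the second term. Any other output contributes
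$$\mathbf 1[S\cap(W_y\cup\{y\})\neq\emptyset]-\mathbf 1[y\in S],$$
where $W_y$ is the set of inputs that reach $y$. All these contributions are submodular, so $g_i$ is submodular.

Suppose that $g_i(S)<0$ and $F\cap\delta(S)=\emptyset$. By induction along the walk, every input or output on a closed-loop walk from $x_i$ lies in $S$. Such a walk avoids $U_i$, so it cannot return to $x_i$ after using a link. Thus condition $i$ fails.

Conversely, if condition $i$ fails, let $S$ be the set of inputs and outputs reachable from $x_i$ in the closed loop. Then $g_i(S)=-1$ and $F\cap\delta(S)=\emptyset$. ∎

**Definition 1.** A set $S$ is *$i$-deficient* if $g_i(S)<0$, and *deficient* if this holds for some $i$. A pair $(F,w)$, consisting of an essential pattern and an output, *exposes* $S$ if $F\cap\delta(S)\subseteq\rho(w)$. ⋄

If $S$ is deficient, then $\delta(S)$ is a cut. It is non-empty because $E$ is feasible, so $\mathcal U\not\subseteq S$. If moreover $(F,w)$ exposes $S$, then $w\in S$, because $F$ must meet $\delta(S)$.

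**Lemma 3.** Let $R$ be a minimal cut, and let $E\setminus R$ violate condition $i$. Then $R=\delta(T)$ for an $i$-deficient set $T$, and some pair $(F_0,w_0)$ exposes $T$. The $i$-deficient sets exposed by $(F_0,w_0)$ form a lattice. ⋄

*Proof.* By Lemma 2, $\delta(T)\subseteq R$ for some $i$-deficient $T$. Equality follows from the minimality of $R$. Take any output $w_0\in T$. The pattern $(E\setminus R)\cup\rho(w_0)$ is feasible, again by minimality. Pruning it gives the required $F_0$.

By (1), the sets exposed by $(F_0,w_0)$ form a lattice. For each such set $S$, the pattern $F_0$ misses $\delta(S\setminus\{w_0\})$. Hence $g_i(S\setminus\{w_0\})\ge0$, and so $g_i(S)\ge-1$. If $S,S'$ are exposed and $i$-deficient, then
$$g_i(S\cap S')+g_i(S\cup S')\le-2 .$$
Both terms are at least $-1$, so both equal $-1$. ∎

The next lemma is the central step. It rewires an essential pattern until the pattern identifies a given cut.

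**Lemma 4.** Let $\delta(T)$ be a minimal cut, and let $\Lambda$ be a lattice of deficient sets that contains $T$. There is a pair $(F,w)$ exposing $T$ such that the smallest member of $\Lambda$ exposed by $(F,w)$ has the same outputs as $T$. The triple $(\Lambda,F,w)$ determines $\delta(T)$. ⋄

*Proof.* Write $P=T\cap\mathcal Y$ and $I=T\cap\mathcal U$. For a pair $(F,w)$ exposing $T$, let $S(F,w)$ be the smallest member of $\Lambda$ that it exposes. This set exists by (1), and $w\in S(F,w)\subseteq T$. Define
$$\Phi(F,w)=\{v\in\mathcal Y:\ (F,v)\text{ exposes some }Z\in\Lambda\text{ with }w\notin Z\}.$$
By the observation after Definition 1, $w\notin\Phi(F,w)$.

Start with any pair $(F,w)$ exposing $T$, as provided by Lemma 3, and put $S=S(F,w)$. Suppose there is an output $w'\in P\setminus S$. Let $J=(\mathcal Y\setminus P)\cup\{w'\}$, so that $J\cap S=\emptyset$. Consider the pattern
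$$H=\big(F\setminus\rho(w)\big)\ \cup\ \big(\{w\}\times I\big)\ \cup\ \big(J\times\mathcal U\big).\tag{4}$$

*The pattern $H$ is feasible.* Otherwise it misses $\delta(Z)$ for some deficient $Z$. Since $F$ meets $\delta(Z)$ and $F\setminus\rho(w)$ does not, we have $w\in Z$. The second part of (4) then forces $I\subseteq Z$. Since $\mathcal U\not\subseteq Z$, the third part forces $Z\cap J=\emptyset$. Therefore
$$\delta(Z)\subseteq(P\setminus\{w'\})\times(\mathcal U\setminus I)\subsetneq\delta(T),$$
which contradicts the minimality of $\delta(T)$.

Prune $H$ to an essential pattern $F'$. By (4), $H\cap\delta(T)\subseteq\rho(w')$, so $(F',w')$ exposes $T$. We claim that
$$\Phi(F',w')\supseteq\Phi(F,w)\cup\{w\}.\tag{5}$$

First, $H\cap\delta(S)\subseteq\rho(w)$, because $(F,w)$ exposes $S$ and $J\cap S=\emptyset$. So $(F',w)$ exposes $S$. As $w'\notin S$, this gives $w\in\Phi(F',w')$.

Second, let $v\in\Phi(F,w)$, with witness $Z$. The set $Z'=Z\cap S$ belongs to $\Lambda$ and is disjoint from $J\cup\{w\}$. Any link of $H$ that leaves $Z'$ therefore belongs to $F\setminus\rho(w)$. Such a link does not leave $S$, so it leaves $Z$, and hence it starts at $v$. Thus $(F',v)$ exposes $Z'$. As $w'\notin Z'$, this proves (5).

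Replace $(F,w)$ by $(F',w')$ and repeat. By (5), $|\Phi|$ increases at every step. After at most $m-1$ steps we therefore have $S(F,w)\cap\mathcal Y=P$.

The triple $(\Lambda,F,w)$ now determines $P$. Let $T^*$ be the union of all members of $\Lambda$ whose set of outputs is $P$. Then $T^*\in\Lambda$, so $\delta(T^*)$ is a cut. It is contained in $\delta(T)$, and hence equals $\delta(T)$. ∎

**Theorem 4.** Let $q=\min(m,p)$. Every structural system for which $E$ is feasible satisfies
$$\tau\le(n+1)\,q^2N^2 .$$
If the system is also structurally cyclic, then $\tau\le nqN$. ⋄

*Proof.* Given a minimal cut, obtain $(i,F_0,w_0)$ from Lemma 3. Apply Lemma 4 to the resulting lattice to obtain $(F,w)$. We call
$$(i,F_0,w_0,F,w)\tag{6}$$
a *code* of the cut. Its first three entries determine the lattice, so the code determines the cut. There are at most $(n+1)m^2N^2$ codes.

In the structurally cyclic case there are no $0$-deficient sets. For $i\ge1$ we have $g_i\ge-1$, so by submodularity all the $i$-deficient sets form a lattice. Using this lattice in Lemma 4, the triple $(i,F,w)$ determines the cut, and $\tau\le nmN$.

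Reversing all edges exchanges inputs with outputs and preserves feasibility. Hence $m$ may be replaced by $p$ in both bounds. ∎

The argument used only the properties in Lemma 2, so it also applies to numerical plants.

**Corollary 1.** Let $(A,B,C)$ be a real plant, and let $\Sigma$ be a set of eigenvalues of $A$, for instance the unstable ones. Define essential patterns and cuts with respect to the requirement that no element of $\Sigma$ be a fixed mode. If $E$ meets this requirement, then $\tau\le|\Sigma|\,q^2N^2$. ⋄

*Proof.* For each $\lambda\in\Sigma$, use the function (2) with $A-\lambda\mathbb I_n$ in place of $A$. By Theorem 2 and the same rank arguments, these functions have the properties in Lemma 2. Count the codes (6) as before, and transpose the plant to exchange $m$ and $p$. ∎

We can now answer **Q**. The reduction from dualization is simple, and is close to the set cover reduction in [6]. Theorem 4 supplies the reduction in the opposite direction.

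**Theorem 5.** Problem $\mathcal P_2$ and dualization are equivalent under polynomial-time Turing reductions. Moreover:

(i) $\mathcal P_1$ and $\mathcal P_2$ are solvable in time $L^{O(\log L/\log\log L)}$.

(ii) Under ETH, $\mathcal P_2$ is not solvable in time $L^{o(\sqrt{\log L/\log\log L})}$, and $\mathcal P_1$ is not solvable in time $L^{O(1)}$. This holds even for systems with $\bar A=\mathbb I_n$ and one output.

(iii) Under ETH, $\mathcal P_2$ is not NP-hard. ⋄

*Proof.* *From dualization to $\mathcal P_2$.* Apart from trivial cases, $\mathcal H$ consists of non-empty sets $h_1,\dots,h_n\subseteq\{1,\dots,p\}$ with $n\ge1$. Let $\bar A=\mathbb I_n$, let $\bar B_{ij}=1$ exactly when $j\in h_i$, and let $\bar C$ be one row of ones.

A pattern is now a subset of the inputs. Condition $0$ always holds, and condition $i$ says that the pattern meets $h_i$. So the essential patterns are the members of $\operatorname{Tr}(\mathcal H)$. To test whether $\mathcal G=\operatorname{Tr}(\mathcal H)$, check directly that $\mathcal G\subseteq\operatorname{Tr}(\mathcal H)$, and then solve $\mathcal P_2$ with $\mathcal L=\mathcal G$.

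*From $\mathcal P_2$ to dualization.* We first check that a code (6) of a given minimal cut $R$ can be computed in polynomial time. The set $T$ can be read off the non-empty product $R$, and $i$ is found by testing $E\setminus R$. Apart from pruning, we only need the outputs of $S(F,w)$. By Lemma 2, an output $y$ lies in $S(F,w)$ exactly when
$$\big(F_0\setminus\rho(w_0)\big)\cup\big(F\setminus\rho(w)\big)\cup\rho(y)$$
satisfies condition $i$. Indeed, an $i$-deficient set $Z$ has $\delta(Z)$ disjoint from the first two parts exactly when $Z$ is a member of $\Lambda$ exposed by $(F,w)$. Also, $\rho(y)$ meets $\delta(Z)$ exactly when $y\in Z$.

We now use joint generation [9], [10]. Maintain a family $\mathcal R$ of minimal cuts, initially empty, and repeat the following steps.

1. If $\mathcal L=\operatorname{Tr}(\mathcal R)$, report that $\mathcal L$ is complete. Otherwise use Theorem 3(iii) to find a transversal $H$ of $\mathcal R$ that contains no member of $\mathcal L$.
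2. If $H$ is feasible, prune it and return the result.
3. Otherwise, shrink $E\setminus H$ to a minimal cut $R$ and compute a code of $R$. If either pattern in the code is outside $\mathcal L$, return that pattern. If not, add $R$ to $\mathcal R$.

The report in step 1 is correct: every essential pattern is a transversal of $\mathcal R$, so it contains a member of $\mathcal L$ and hence equals it. A pattern returned in step 2 is new because it is contained in $H$. The cut in step 3 is new because it is disjoint from $H$.

The cuts in $\mathcal R$ have distinct codes, and these codes use only patterns in $\mathcal L$. Hence $|\mathcal R|\le(n+1)m^2|\mathcal L|^2$ throughout. Both the number and the size of the oracle calls are polynomial in $L$.

*Consequences.* Statement (i) and the first part of (ii) follow from Theorem 3. Suppose $\mathcal P_1$ had an $L^{O(1)}$ algorithm on the systems constructed above. Run it for the time it is allowed when $N=|\mathcal G|$, and accept if it halts with output $\mathcal G$. This decides dualization in polynomial time, which contradicts ETH.

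Finally, if $\mathcal P_2$ were NP-hard, then (i) would solve 3-SAT in quasi-polynomial time, again contradicting ETH. ∎

**Remark 1.** Under ETH, no polynomial-time rule can always extend an incomplete list of essential patterns, even if it may inspect the whole list. Such a rule would solve $\mathcal P_2$, since its output can be checked. ⋄

The rules in [1] are formulated for $\bar B=\bar C=\mathbb I_n$. For these systems a complete polynomial procedure exists. We regard the link $(y_j,u_k)$ as an extra edge $x_j\to x_k$, and write $\mathcal D+F$ for $\mathcal D(\bar A)$ with the links of $F$ added. Both parts of Theorem 1 can be read in $\mathcal D+F$.

**Theorem 6.** If $\bar B=\bar C=\mathbb I_n$, then $\mathcal P_1$ and $\mathcal P_2$ are solvable in time $L^{O(1)}$. ⋄

*Proof.* We impose the requirements one at a time, as in Berge's method for transversals [16], and show that the intermediate lists stay small. Define monotone properties $\pi_0,\dots,\pi_{2n}$ of a pattern $F$ as follows.

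- For $0\le k\le n$, $\pi_k$ says that $x_1,\dots,x_k$ can be assigned distinct in-neighbours in $\mathcal D+F$. In particular, $\pi_n$ is condition $0$.
- For $1\le k\le n$, $\pi_{n+k}$ says that conditions $0,\dots,k$ hold.

Each property implies the previous one, and $\pi_{2n}$ is feasibility. Let $\mathcal M_k$ be the family of minimal patterns with property $\pi_k$.

*Each $\mathcal M_k$ has a polynomial-time injection into $\mathcal M_{2n}$.* Let $k\le l$. Suppose that each $F\in\mathcal M_k$ has an extension $F^+$ with property $\pi_l$, such that every subset of $F^+$ with property $\pi_k$ contains $F$. Pruning $F^+$ with respect to $\pi_l$ gives a member of $\mathcal M_l$ whose only subset in $\mathcal M_k$ is $F$. This defines an injection. It suffices to construct $F^+$ in two cases.

For $k\le n$ and $l=n$, add all links that end in $x_{k+1},\dots,x_n$. These links give $\pi_n$ and are irrelevant to $\pi_k$, as required.

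For $k\ge n$ and $l=2n$, call an SCC of $\mathcal D+F$ *idle* if it contains no link. Add a loop link at every state of every idle SCC. The resulting pattern $F^+$ is feasible and has the same SCCs.

Suppose that $F^+\setminus\{e\}$ has property $\pi_k$ for some $e\in F$. Take a spanning cycle family for this pattern on the non-idle SCCs. On the idle SCCs, take one for $F$, which uses no links there. Together they show that $F\setminus\{e\}$ satisfies condition $0$. The states $x_1,\dots,x_{k-n}$ lie in non-idle SCCs, so no closed walk through one of them uses an added loop. Hence $F\setminus\{e\}$ has property $\pi_k$, contradicting the minimality of $F$.

*Passing from $\mathcal M_k$ to $\mathcal M_{k+1}$.* A *completion* of $F\in\mathcal M_k$ is a minimal set $Q$ such that $F\cup Q$ has property $\pi_{k+1}$. Pruning $F\cup Q$ with respect to $\pi_{k+1}$ gives some $F'\in\mathcal M_{k+1}$ with $F'\setminus F=Q$. So different completions of $F$ give different patterns. Every $F'\in\mathcal M_{k+1}$ arises in this way, since it contains some $F\in\mathcal M_k$ and $F'\setminus F$ is a completion of that $F$.

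The completions of $F$ can be listed with polynomial delay by Lemma 1, with the links outside $F$ as optional edges:

- If $k<n$, fix a matching of $x_1,\dots,x_k$ to in-neighbours. Property $\pi_{k+1}$ asks for an augmenting path from $x_{k+1}$ to an unused in-neighbour. This is a path condition in the usual alternating digraph.
- If $k\ge n$, let $W$ be the SCC of $x_{k-n+1}$ in $\mathcal D+F$. If $W$ is not idle, the only completion is empty. Otherwise, delete the plant edges inside $W$. For all remaining fixed and optional edges, move tails in $W$ to a new vertex $s$ and heads in $W$ to a new vertex $t$. Property $\pi_{k+1}$ then asks for an $s$–$t$ path.

To solve $\mathcal P_2$, compute $\mathcal M_0=\{\emptyset\},\mathcal M_1,\dots$ in turn. Stop as soon as $|\mathcal L|+1$ distinct members of one family have appeared. Their images in $\mathcal M_{2n}$ then include a pattern outside $\mathcal L$. If this never happens, $\mathcal L$ is complete. Each of the $2n$ stages processes at most $|\mathcal L|$ patterns, and at most $|\mathcal L|+1$ completions of each, so the time is polynomial. ∎

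Both (4) and the extensions $F^+$ rely on all links being available. Our last result shows that this assumption cannot be dropped. Encoding complementary literals by trivial solutions is a standard device [10], [12]. Here those solutions are exactly the patterns obtained by splitting a single link in two, as in [1, Lemma 5].

**Theorem 7.** Given a structural system, a set $E'\subseteq E$ of permitted links, and a list of essential patterns contained in $E'$, it is coNP-complete to decide whether the list includes every essential pattern contained in $E'$. This holds even if $\bar B=\bar C=\mathbb I_n$ and $\mathcal D(\bar A)$ is acyclic apart from a self-loop at every state. ⋄

*Proof.* A missing pattern can be checked in polynomial time, so the problem is in coNP.

Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [15, problem LO2]. Take such a formula on variables $1,\dots,r$, with non-empty clauses and at least one clause of each kind. Create states $a,b,z_1,\dots,z_r$ and one state for each clause, all with self-loops. Add the plant edges

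- $a\to z_j\to b$ for every $j$;
- $z_j\to c\to b$ for every positive clause $c$ containing $j$;
- $a\to c\to z_j$ for every negative clause $c$ containing $j$.

The permitted links are $e=(b\to a)$, $\alpha_j=(b\to z_j)$ and $\beta_j=(z_j\to a)$. The list is
$$\{e\},\ \{\alpha_1,\beta_1\},\ \dots,\ \{\alpha_r,\beta_r\}.\tag{7}$$

Condition $0$ always holds. Every state lies on a plant path from $a$ to $b$, so the patterns (7) are feasible. They are essential, because $\alpha_j$ alone fails the condition at $a$, and $\beta_j$ alone fails it at $b$.

Let $F\subseteq E'$ contain no pattern from (7). Then $e\notin F$, and the sets $V^+=\{j:\alpha_j\in F\}$ and $V^-=\{j:\beta_j\in F\}$ are disjoint. The SCC of $b$ consists of $b$, the states $z_j$ with $j\in V^+$, and the positive clauses that meet $V^+$. The SCC of $a$ consists of $a$, the states $z_j$ with $j\in V^-$, and the negative clauses that meet $V^-$. No other SCC contains a link.

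Therefore $F$ is feasible exactly when $V^+$ and $V^-$ partition the variables, every positive clause meets $V^+$, and every negative clause meets $V^-$. This says that making the variables in $V^+$ true, and the others false, satisfies the formula. So (7) is complete if and only if the formula is unsatisfiable. ∎

## V. Illustrative examples

**Exponentially many cuts.** Let $\bar A=\bar B=\bar C=\mathbb I_n$. By (3), the minimal cuts are the sets $\delta(T)$ with
$$T=\{y_i\}\cup\{u_j,y_j:j\in V\},\qquad V\subseteq\{1,\dots,n\}\setminus\{i\}.$$
Thus $\tau=n2^{n-1}$, so $\tau$ has no polynomial bound in the dimensions alone.

To see Lemma 4 at work, write $V=\{j_1,\dots,j_k\}$ with $k\ge1$. Let $F$ consist of the cycle of links $x_i\to x_{j_1}\to\dots\to x_{j_k}\to x_i$ and a loop link at every other state. This pattern is essential, and the smallest $i$-deficient set exposed by $(F,y_{j_k})$ is $T$.

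**Equality in Theorem 4.** Keep $\bar A=\bar B=\mathbb I_n$, but use one output that measures all states. Every link is then needed, so $N=1$ and $\tau=n$. The bound $\tau\le nqN$ is attained.

**Forbidden links.** Apply the construction of Theorem 7 to a formula on $r$ variables whose only clauses are the first variable and its negation. The system has $r+4$ states, and exactly the $r+1$ essential patterns (7) lie in $E'$. A minimal set of failures that makes $E'$ infeasible consists of $e$ and one link from each pair $\{\alpha_j,\beta_j\}$. There are $2^r$ such sets. Hence no polynomial analogue of Theorem 4 holds when links may be forbidden.

## VI. Conclusions and further research

When all links are available, extending a list of essential information patterns is polynomially equivalent to hypergraph dualization. Under ETH, the rules of [1] therefore cannot be made both complete and polynomial for general plants, although the problem is not NP-hard. For identity input and output matrices a complete polynomial procedure exists, and forbidding links makes even that case NP-hard.

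The gap between the exponents in Theorem 5(i) and (ii) is inherited from dualization, and progress on either side transfers to $\mathcal P_2$. We do not know whether $N^2$ can be replaced by $N$ in Theorem 4, up to a polynomial factor in the dimensions, for systems that are not structurally cyclic. Another open question is the complexity of listing the minimal patterns that remain feasible after any single link failure.
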